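# Open and Closed World Interpolation in Equilibrium Logic over Infinite Linked Structures, with a Dichotomy for Universal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabbay, Pearce and Valverde proved that a sentence of quantified equilibrium logic has interpolants for its non-monotonic consequences if its equilibrium models are first-order definable. We show that definability is not needed for models that are infinite and highly connected by the shared predicates. We call these *linked*; infinite linear orders are an example.

More exactly, suppose that a sentence $\theta$ of the common language has only $r$-linked models, for a fixed $r$, and that the equilibrium models of a coherent premise that falsify $\theta$ are definable. Then interpolants exist for both open and closed world entailment, whatever private predicates and function symbols the conclusion contains. The case $\theta=\bot$ gives the earlier theorem for coherent premises. The interpolant has no auxiliary symbols, and its equilibrium models include the reducts of those of the premise. If the premise entails $\theta$, the interpolant is independent of the premise and, for a fixed common language and $r$, computable in polynomial time. A monotonic interpolant need not exist in this situation, even in infinitary logic.

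We also prove a converse. Over the infinite models of a universal relational sentence, interpolants of this kind always exist if and only if, for some $r$, every model is $r$-linked or is invariant under all permutations that fix some set of at most $r$ points.

## 1. Introduction

An interpolation theorem says that whatever passes from a premise to a conclusion can be expressed in the vocabulary they share. This makes it a basic tool in the study of modular specifications and knowledge bases. Here we consider interpolation in *equilibrium logic* (Pearce, 2006), which extends the semantics of answer set programming (ASP) to arbitrary first-order sentences.

Write $\mathrel{|\!\sim}$ for equilibrium entailment and $\vdash$ for consequence in the underlying monotonic logic of here-and-there. Given $\alpha\mathrel{|\!\sim}\beta$, Gabbay, Pearce and Valverde (2011) look for a sentence $\gamma$ in the common language $V$ such that

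$$\alpha\mathrel{|\!\sim}\gamma\quad\&\quad\gamma\vdash\beta, \tag{1}$$

or at least

$$\alpha\mathrel{|\!\sim}\gamma\quad\&\quad\gamma\mathrel{|\!\sim}\beta. \tag{2}$$

They distinguish an open world and a closed world reading of $\mathrel{|\!\sim}$, which differ on the predicates private to $\beta$. Their main first-order results (Propositions 9 and 10) give (1) for the former and (2) for the latter, *provided that the equilibrium models of $\alpha$ are first-order definable*. The proof applies monotonic interpolation to a sentence defining those models. It therefore says nothing about premises that make essential use of recursion.

We take a different route. A structure fails to be an equilibrium model of $\gamma$ if a smaller "here" world satisfies $\gamma$. This is an existential second-order condition, but one that ranges only over sets of true atoms. We show that, if the true atoms of $V$ connect an infinite domain well enough, a single such set can encode arbitrary relations on the domain. The here world can then carry an interpretation of all the private symbols of $\beta$. So we can arrange that a structure is in equilibrium just when no interpretation of these symbols refutes $\beta$.

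The resulting sentences satisfy more than (2): the reduct of every equilibrium model of $\alpha$ is again an *equilibrium* model of $\gamma$. We call them *equilibrium interpolants*. Like (1), and unlike (2), this condition implies $\alpha\mathrel{|\!\sim}\beta$.

Our results hold for both readings of entailment. Let $\alpha$ have an equilibrium model, let $\alpha\mathrel{|\!\sim}\beta$, and let $\theta$ be a $V$-sentence all of whose models are $r$-linked (Definition 5).

- An equilibrium interpolant exists if the equilibrium models of $\alpha$ *that falsify $\theta$* are definable (Theorem 1, Corollary 1). For $\theta=\bot$ the construction returns the interpolants of Gabbay et al. At the other extreme, if $\alpha$ entails $\theta$, no definability assumption remains and the interpolant does not depend on $\alpha$.
- For form (2) it suffices that *one* equilibrium model of $\alpha$ satisfies $\theta$ and that none makes all shared predicates empty (Theorem 2).

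For example, $\theta$ may say that a shared predicate is a linear order with no greatest element. Section 5 shows that form (1) is unattainable in this generality, even with infinitary formulas. Section 6 treats answer sets. Section 7 proves that, for the infinite models of a universal relational sentence, linkedness is necessary for equilibrium interpolation, apart from highly symmetric structures (Theorem 4).

The new cases all concern infinite domains, and the interpolants are general sentences rather than programs in rule form. Section 7.3 explains the obstacle to including arbitrary finite domains.

## 2. Logical Preliminaries

Languages are finite, constants count as function symbols of arity 0, and equality is a logical symbol. We take $\bot$ as primitive and define $\neg\varphi$ as $\varphi\to\bot$. The language of $\varphi$ is $\mathcal L(\varphi)$.

A *structure* is a classical structure $\mathcal M=\langle U,T\rangle$. Here $U$ consists of a domain $D$ and an interpretation of the function symbols, and $T$ is the set of true atoms $p(d_1,\dots,d_n)$ with $d_i\in D$. The class of structures satisfying $\theta$ is $\mathrm{Mod}(\theta)$, and classes of this form are called *definable*. We write $|_V$ for reducts to $V$.

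### 2.1 Here-and-There and Equilibrium Models

A *here-and-there structure* is a triple $\mathcal I=\langle U,H,T\rangle$ with $H\subseteq T$. It is *total* if $H=T$, and is then identified with $\langle U,T\rangle$.

A formula holds *there* if it is classically true in $\langle U,T\rangle$. It holds *here* according to the following clauses. Atoms are evaluated in $H$. Equality, $\bot,\wedge,\vee,\forall,\exists$ have their usual clauses. An implication holds here if it holds there and either its antecedent fails here or its consequent holds here.

Whatever holds here also holds there, and $\mathcal I\models\varphi$ means that $\varphi$ holds here. In particular $\mathcal I\models\neg\neg\varphi$ iff $\langle U,T\rangle\models\varphi$. The consequence relation of this logic is $\vdash$.

A model $\langle U,T\rangle$ of $\alpha$ is an *equilibrium model* if no $\langle U,H,T\rangle$ with $H\subsetneq T$ satisfies $\alpha$. The class of equilibrium models in the language $\mathcal L(\alpha)$ is $EM(\alpha)$, and $\alpha$ is *coherent* if this class is non-empty.

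For each predicate $p$ take a new predicate $p^h$. We write $(\mathcal M,H)$ for the classical structure that reads $p$ in $T$ and $p^h$ in $H$. For a set $P$ of predicates, define $\varphi^P$ by replacing each $p\in P$ in atomic formulas by $p^h$, commuting with $\wedge,\vee,\forall,\exists$, and putting

$$(\varphi\to\psi)^P=(\varphi^P\to\psi^P)\wedge(\varphi\to\psi).$$

If $H$ and $T$ agree outside $P$, then by induction

$$\langle U,H,T\rangle\models\varphi\quad\Leftrightarrow\quad(\mathcal M,H)\models\varphi^P. \tag{3}$$

This translation is standard (Pearce, Tompits, & Woltran, 2009; Ferraris, Lee, & Lifschitz, 2011). It has at most quadratic size.

### 2.2 Entailment and Interpolants

We follow Gabbay et al. (2011). For incoherent premises they take entailment to be $\vdash$, so interpolation becomes a monotonic question, which we leave aside.

**Definition 1** *Let $\alpha$ be coherent. Then $\alpha\mathrel{|\!\sim}_{cw}\beta$ if $\beta$ holds in all equilibrium models of $\alpha$ in the language $\mathcal L(\alpha)\cup\mathcal L(\beta)$. And $\alpha\mathrel{|\!\sim}_{ow}\beta$ if $\beta$ holds in all here-and-there expansions of members of $EM(\alpha)$ to that language.*

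Throughout, $e$ stands for either $cw$ or $ow$.

**Definition 2** *Let $V\subseteq\mathcal L(\beta)$, and call the other symbols of $\beta$ private. $S^{ow}_V(\beta)$ is the class of $V$-structures all of whose here-and-there expansions to $\mathcal L(\beta)$ satisfy $\beta$. $S^{cw}_V(\beta)$ is defined in the same way, using only the expansions in which the private predicates are empty.*

We write $S(\beta)$ when $V$ and $e$ are clear.

**Lemma 1** *If $\alpha$ is coherent and $V=\mathcal L(\alpha)\cap\mathcal L(\beta)$, then $\alpha\mathrel{|\!\sim}_e\beta$ iff $EM(\alpha)|_V\subseteq S^e_V(\beta)$.*

*Proof.* For $ow$ this holds because the truth of $\beta$ depends only on the $\mathcal L(\beta)$-reduct. For $cw$, note in addition that an atom whose predicate does not occur in $\alpha$ can be deleted from $H$ without affecting $\alpha$. So the equilibrium models in the larger language are exactly the expansions of members of $EM(\alpha)$ with the new predicates empty. □

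**Definition 3** *Let $V=\mathcal L(\alpha)\cap\mathcal L(\beta)$. An equilibrium interpolant for $(\alpha,\beta)$, with respect to $e$, is a sentence $\gamma$ with $\mathcal L(\gamma)=V$ and*

$$EM(\alpha)|_V\ \subseteq\ EM(\gamma)\ \subseteq\ S^e_V(\beta). \tag{4}$$

If $\alpha$ is coherent, so is such a $\gamma$. By Lemma 1, (4) then implies both (2) and $\alpha\mathrel{|\!\sim}_e\beta$.

## 3. Interpolation on Writable Structures

We first isolate the property that makes the construction work. Section 4 gives a combinatorial condition that guarantees it.

### 3.1 The Here World as a Second-Order Variable

Let $V^h$ be the set of the predicates $p^h$ for $p\in V$. Let $\mathrm{Tot}$ be the conjunction of the sentences $\forall\mathbf x(p(\mathbf x)\vee\neg p(\mathbf x))$ for $p\in V$. It always holds there, and it holds here iff $H=T$.

**Lemma 2** *Given a $V$-sentence $\theta$ and a $(V\cup V^h)$-sentence $\varphi$, one can construct in polynomial time a sentence $\Gamma(\theta,\varphi)$ with language $V$ such that*

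$$\mathcal M\in EM(\Gamma(\theta,\varphi))\quad\Leftrightarrow\quad\mathcal M\models\theta\ \text{ and no }H\subsetneq T\text{ has }(\mathcal M,H)\models\varphi.$$

*The total models of $\Gamma(\theta,\varphi)$ are the models of $\theta$.*

*Proof.* Put $\varphi$ in classical negation normal form. Obtain $\varphi^\circ$ by the following simultaneous replacement of literals, leaving all other literals unchanged:

$$p^h(\mathbf t)\mapsto p(\mathbf t),\qquad \neg p^h(\mathbf t)\mapsto(p(\mathbf t)\to\mathrm{Tot}),\qquad p(\mathbf t)\mapsto\neg\neg p(\mathbf t).$$

If $H\ne T$, then $p(\mathbf t)\to\mathrm{Tot}$ holds here iff the atom is not in $H$. Also $\neg\neg p(\mathbf t)$ and $\neg p(\mathbf t)$ hold here iff the atom is, respectively is not, in $T$. By induction, for $H\ne T$ we have $\langle U,H,T\rangle\models\varphi^\circ$ iff $(\mathcal M,H)\models\varphi$. Put

$$\Gamma(\theta,\varphi)=\neg\neg\theta\wedge(\mathrm{Tot}\vee\varphi^\circ),$$

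adding conjuncts $\forall\mathbf x\,f(\mathbf x)=f(\mathbf x)$ so that all symbols of $V$ occur. A total structure satisfies this sentence iff it satisfies $\theta$. A non-total one satisfies it iff $\mathcal M\models\theta$ and $(\mathcal M,H)\models\varphi$. □

**Lemma 3** *Given $\beta$, $V$ and $e$, one can construct in polynomial time a sentence $\psi_\beta$, in $V$ and new predicates $Q_1,\dots,Q_n$, such that a $V$-structure lies outside $S(\beta)$ iff it has a classical expansion satisfying $\psi_\beta$.*

*Proof.* For $cw$, start from $\neg\beta$ with all atoms of private predicates replaced by $\bot$. For $ow$, let $P$ be the set of private predicates and start from

$$\neg\beta^P\wedge\bigwedge_{q\in P}\forall\mathbf x(q^h(\mathbf x)\to q(\mathbf x)),$$

which is correct by (3). In both cases unnest terms, replace the private function symbols by their graphs, and add axioms saying that these are graphs of total functions. Finally rename all predicates outside $V$. □

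**Definition 4** *A class $\mathcal K$ of infinite $V$-structures is writable if for every $k\ge1$ there is a $(V\cup V^h)$-formula $\delta_k(x_1,\dots,x_k;\mathbf z)$ with the following property. For every $\mathcal M\in\mathcal K$ and every $R\subseteq D^k$ there are $H\subsetneq T$ and parameters $\mathbf d$ such that $\delta_k(\mathbf x;\mathbf d)$ defines $R$ in $(\mathcal M,H)$.*

**Proposition 1** *Let $\mathcal K$ be a writable class of $V$-structures and $V\subseteq\mathcal L(\beta)$. For either $e$ there is a $(V\cup V^h)$-sentence $\varphi_\beta$ such that:*

*(i) for any $V$-structure $\mathcal M$ and $H\subseteq T$, if $(\mathcal M,H)\models\varphi_\beta$ then $\mathcal M\notin S(\beta)$;*

*(ii) if $\mathcal M\in\mathcal K\setminus S(\beta)$, then $(\mathcal M,H)\models\varphi_\beta$ for some $H\subsetneq T$.*

*Consequently, for every $V$-sentence $\theta$, the sentence $\gamma=\Gamma(\theta,\varphi_\beta)$ satisfies*

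$$\mathrm{Mod}(\theta)\cap S(\beta)\subseteq EM(\gamma)\subseteq\mathrm{Mod}(\theta),\qquad EM(\gamma)\cap\mathcal K\subseteq S(\beta). \tag{5}$$

*Proof.* Let $k$ exceed the arities of $Q_1,\dots,Q_n$. In $\psi_\beta$ replace each $Q_i(\mathbf t)$ by $\delta_k(u_i,\mathbf t,u_i,\dots,u_i;\mathbf z)$, where $u_1,\dots,u_n,\mathbf z$ are new variables and clashes of bound variables are avoided. Let $\varphi_\beta$ be the existential closure of the result.

If $(\mathcal M,H)\models\varphi_\beta$, the substituted formulas define an expansion of $\mathcal M$ satisfying $\psi_\beta$. This gives (i).

For (ii), take relations $Q_i$ satisfying $\psi_\beta$ and distinct elements $u_1,\dots,u_n$. Let $R$ consist of the $k$-tuples $(u_i,\mathbf a,u_i,\dots,u_i)$ with $\mathbf a\in Q_i$. Any $H$ and $\mathbf d$ that define $R$ make $\varphi_\beta$ true.

Now (5) follows from Lemma 2. □

### 3.2 Interpolation

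The next lemma is the argument of Gabbay et al. (2011), applied to part of $EM(\alpha)$. In the rest of this section $\alpha$ is coherent, $\alpha\mathrel{|\!\sim}_e\beta$, and $V=\mathcal L(\alpha)\cap\mathcal L(\beta)$.

**Lemma 4** *If $\mathcal D\subseteq EM(\alpha)$ is definable, there is a $V$-sentence $\chi$ with $\mathcal D|_V\subseteq\mathrm{Mod}(\chi)\subseteq S(\beta)$.*

*Proof.* Let $\alpha'$ define $\mathcal D$, and choose the $Q_i$ outside $\mathcal L(\alpha)$. By Lemmas 1 and 3, $\alpha'$ classically entails $\neg\psi_\beta$. Let $\chi$ be a classical interpolant (Craig, 1957). □

**Theorem 1 (Equilibrium interpolation)** *Let $\theta$ be a $V$-sentence whose models form a writable class. If the equilibrium models of $\alpha$ that falsify $\theta$ form a definable class, then $(\alpha,\beta)$ has an equilibrium interpolant with respect to $e$.*

*If all equilibrium models of $\alpha$ satisfy $\theta$, then $\Gamma(\theta,\varphi_\beta)$ is such an interpolant. It does not depend on $\alpha$, and its class of equilibrium models is $\mathrm{Mod}(\theta)\cap S(\beta)$.*

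*Proof.* Take $\varphi_\beta$ for $\mathcal K=\mathrm{Mod}(\theta)$. Take $\chi$ from Lemma 4 for the equilibrium models that falsify $\theta$. Put

$$\gamma=\Gamma(\theta\vee\chi,\ \theta\wedge\varphi_\beta).$$

Let $\mathcal M\in EM(\alpha)|_V$. Then $\mathcal M\models\theta\vee\chi$. Also $\mathcal M\in S(\beta)$, so by Proposition 1(i) no $H$ satisfies $\varphi_\beta$. Hence $\mathcal M\in EM(\gamma)$.

Now let $\mathcal M\in EM(\gamma)$. If $\mathcal M\models\chi$, then $\mathcal M\in S(\beta)$. Otherwise $\mathcal M\models\theta$, so no $H\subsetneq T$ satisfies $\varphi_\beta$, and $\mathcal M\in S(\beta)$ by Proposition 1(ii).

The second part is immediate from (5). □

The empty class is writable, so we may take $\theta=\bot$. The hypothesis is then that $EM(\alpha)$ is definable, and $\gamma$ is equivalent to $\neg\neg\chi\wedge\mathrm{Tot}$. Every here-and-there model of this sentence is total on $V$ and has its reduct in $S(\beta)$. Thus $\gamma\vdash\beta$ in the open world case. In the closed world case $\beta$ follows from $\gamma$ and the emptiness of the private predicates. These are the conclusions of Propositions 10 and 9 of Gabbay et al. (2011).

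If only (2) is required, much less is needed.

**Theorem 2 ($\mathrel{|\!\sim},\mathrel{|\!\sim}$-Interpolation)** *Let $\theta$ be a $V$-sentence whose models form a writable class, and suppose that at least one equilibrium model of $\alpha$ satisfies $\theta$. Suppose also that the equilibrium models of $\alpha$ in which all predicates of $V$ are empty form a definable class, as happens if there are none. Then there is a coherent $\gamma$ with language $V$ such that $\alpha\mathrel{|\!\sim}_e\gamma$ and $\gamma\mathrel{|\!\sim}_e\beta$.*

*Proof.* Let $\varepsilon$ say that all predicates of $V$ are empty. Take $\chi$ from Lemma 4 for the equilibrium models satisfying $\varepsilon$, and put

$$\gamma=\Gamma(\neg\varepsilon\vee\chi,\ \neg\theta\vee\varphi_\beta).$$

All members of $EM(\alpha)|_V$ satisfy $\neg\varepsilon\vee\chi$, so $\alpha\mathrel{|\!\sim}_e\gamma$. A member that satisfies $\theta$ lies in $EM(\gamma)$ by Proposition 1(i), so $\gamma$ is coherent.

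Let $\mathcal M\in EM(\gamma)$. If $T=\varnothing$, then $\mathcal M\models\chi$ and so $\mathcal M\in S(\beta)$. If $T\neq\varnothing$, then $H=\varnothing$ is a proper subset of $T$, which forces $\mathcal M\models\theta$. Proposition 1(ii) then gives $\mathcal M\in S(\beta)$. So $\gamma\mathrel{|\!\sim}_e\beta$ by Lemma 1. □

## 4. Linked Structures

Fix a structure $\mathcal M$ and a finite set $F\subseteq D$. For an atom $a$, let $[a]$ be the set of its arguments outside $F$. For distinct $x,y\in D\setminus F$, a *link* from $x$ to $y$ is a sequence $a_1,\dots,a_m$ of atoms in $T$ such that

$$x\in[a_1],\qquad y\in[a_m],\qquad [a_i]\cap[a_{i+1}]\ne\varnothing\quad(i<m).$$

Its *inner elements* are the members of $\bigcup_i[a_i]$ other than $x$ and $y$. A set $Z\subseteq D$ is *small* if $|Z|<|D|$.

**Definition 5** *$\mathcal M$ is $r$-linked if $D$ is infinite and there is a set $F$ of at most $r$ elements with the following property. For all distinct $x,y\in D\setminus F$ and every small $Z$, there is a link from $x$ to $y$ of length at most $r$ with no inner element in $Z$.*

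Here are some examples, all with $F=\varnothing$.

- An infinite structure in which some predicate is a linear order, or a tournament, is 1-linked.
- An infinite model of $\forall\mathbf x(p(\mathbf x)\vee\bar p(\mathbf x))$, where $p$ and $\bar p$ have arity at least two, is 1-linked. Use $p(x,y,\dots,y)$ or $\bar p(x,y,\dots,y)$. So any infinite graph is linked once its complement is also listed.
- An infinite structure in which a ternary predicate is the graph of a cancellative operation $+$ is 2-linked. Choose $u$ with $u,x+u,y+u\notin Z$, and use the atoms for $x+u$ and $y+u$.

**Theorem 3** *For every $V$ and $r$, the $r$-linked $V$-structures form a writable class. For fixed $V$ and $r$, the formula $\delta_k$ can be constructed in time polynomial in $k$.*

*Proof.* Let $\rho$ bound the arities of the predicates. Let $\mathcal M$ be $r$-linked, let $\kappa=|D|$, and let $R\subseteq D^k$. We build $H$ as a union of links that covers the domain. The shape of this union will give every element an address and will record which tuples of addresses belong to $R$.

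*Step 1: preparation.* Choose an atom $a_0$ of some link and add its arguments to $F$. The linking property persists, since the new elements of $F$ can be put into $Z$. Now $|F|\le r+\rho$, and $a_0$ belongs to no link.

Among the links from $x$ to $y$ with no inner element in $Z$, we always choose a shortest one. In such a link:

- the atoms are distinct;
- $x$ occurs only in $a_1$, and $y$ only in $a_m$;
- $[a_i]\cap[a_j]=\varnothing$ whenever $|i-j|\ge2$.

In particular the elements of $[a_i]\cap[a_{i+1}]$ are inner.

Fix an injection $\pi:\kappa\times\kappa\to\kappa$ with $\pi(\eta,\zeta)>\eta,\zeta$. One is obtained by listing the pairs in order type $\kappa$ and choosing an unused value above both entries each time. Define

$$\langle\xi\rangle=\xi,\qquad\langle\xi_1,\dots,\xi_n\rangle=\pi(\xi_1,\langle\xi_2,\dots,\xi_n\rangle).$$

For fixed $n\ge2$ this map is injective and its value exceeds every entry.

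*Step 2: construction.* List $D\setminus F$ in order type $\kappa$, and choose distinct $c_0,\dots,c_5\in D\setminus F$. These count as *hubs* and as *used* from the start. At stage $\xi<\kappa$, take the first four unused elements as new hubs $\xi^0,\xi^1,\xi^2,\xi^3$. Then choose, one after another, links of the following fourteen kinds:

1. from $\xi^i$ to $c_i$, and from $\xi^i$ to $c_4$, for $i=0,1,2,3$;
2. from $\xi^0$ to $\xi^i$, for $i=1,2,3$;
3. from $\xi^1$ to $\eta^2$, and from $\xi^1$ to $\zeta^3$, if $\xi=\pi(\eta,\zeta)$;
4. from $\xi^0$ to $c_5$, if $\xi$ is *marked*, as defined below.

Each link has length at most $r$ and no previously used inner element. Its inner elements then become used. Each stage uses finitely many elements, so the used set is always small and the choices are possible. The $\xi$-th element of the list is used by the end of stage $\xi$, so every element of $D\setminus F$ is eventually used.

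For each kind of link, each $i\le r$ and each $j\le\rho$, consider the partial function on $\kappa$ that sends $\xi$ to the $j$-th argument of the $i$-th atom of the link of that kind chosen at stage $\xi$. Add $r+\rho+1$ constant functions whose values are the elements of $F\cup\{c_5\}$. Call all these functions $g_0,\dots,g_{N-1}$, where $N$ depends only on $r$ and $\rho$. Every element of $D$ is some $g_t(\xi)$.

We call $\xi$ *marked* if $\xi=\langle t_1,\eta_1,\dots,t_k,\eta_k\rangle$, where all $t_i<N$, all $g_{t_i}(\eta_i)$ are defined, and

$$(g_{t_1}(\eta_1),\dots,g_{t_k}(\eta_k))\in R.$$

Since all $\eta_i<\xi$, this condition is settled before stage $\xi$. So the recursion is well defined.

Let $H$ be the set of atoms in the chosen links. Then $H\subsetneq T$, since $a_0\notin H$.

*Step 3: recognising the links.* Every element outside $F$ is either a hub or an inner element of exactly one chosen link. An inner element occurs in no other chosen link, and a chosen link contains no hubs except its ends. No pair of hubs is linked twice.

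Distinct chosen links share no atom. Indeed, a shared atom has no inner element, so both links would have length one and the same ends. Consequently each $\xi^i$, being an end of at least three links, occurs in at least three atoms of $H$. An inner element occurs in at most two. So the set of hubs is definable in $(\mathcal M,H)$, with $c_0,\dots,c_5$ and the elements of $F$ as parameters.

For distinct hubs $u,v$, a *thread* from $u$ to $v$ is a sequence $a_1,\dots,a_m$ of at most $r$ distinct atoms of $H$ such that $u\in[a_1]$, $v\in[a_m]$, and each $[a_i]\cap[a_{i+1}]$ contains a non-hub.

Every chosen link, read in either direction, is a thread. Conversely, consecutive atoms of a thread share an inner element, so they are neighbours in one chosen link. As its atoms are distinct, the thread runs along a segment of that link. The hubs $u,v$ must be the two ends of the link, and these occur only in its extreme atoms. So the thread is the whole link.

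Threads have bounded length. Hence the following relations are first-order definable:

- $E(u,v)$: there is a chosen link between $u$ and $v$;
- for each $i,j$: $x$ is the $j$-th argument of the $i$-th atom of the thread from $u$ to $v$.

*Step 4: decoding.* For $i\le3$, the set $B_i=\{\xi^i:\xi<\kappa\}$ is the set of $E$-neighbours of $c_i$. Identify $\xi$ with $\xi^0$. Then:

- for $i=1,2,3$, the hub $\xi^i$ is the unique $E$-neighbour of $\xi^0$ in $B_i$;
- $\xi=\pi(\eta,\zeta)$ iff $E(\xi^1,\eta^2)$ and $E(\xi^1,\zeta^3)$;
- $\xi$ is marked iff $E(\xi^0,c_5)$.

The two ends of the link of any given kind are therefore definable from $\xi$. By Step 3, so is each $g_t(\xi)$. Take the hubs $0^0,\dots,(N-1)^0$ as further parameters. Then $\mathbf x\in R$ iff there are $t_1,\dots,t_k<N$ and $\eta_1,\dots,\eta_k$ such that

$$\bigwedge_{i\le k}g_{t_i}(\eta_i)=x_i\quad\text{and}\quad\langle t_1,\eta_1,\dots,t_k,\eta_k\rangle\text{ is marked}.$$

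This is the required formula $\delta_k$. It is built from $O(k)$ copies of formulas that depend only on $V$ and $r$. □

**Corollary 1** *Theorems 1 and 2 hold for every $V$-sentence $\theta$ all of whose models are $r$-linked, for some fixed $r$. For fixed $V$ and $r$, the interpolant $\Gamma(\theta,\varphi_\beta)$ in the second part of Theorem 1 is computable from $\theta$ and $\beta$ in polynomial time.*

*Proof.* Combine Theorem 3 with the constructions in Lemmas 2 and 3 and Proposition 1. □

## 5. An Illustration: Well-Orders

Let $\theta$ say that $<$ is a strict linear order with no greatest element. All its models are 1-linked. Let $\alpha$ be the conjunction of

$$\forall x\forall y\,(x<y\vee\neg\,x<y),\qquad\neg\neg\theta,\qquad\neg\neg\forall x\,w(x),$$

$$\forall x\,\big(\forall y(y<x\to w(y))\to w(x)\big).$$

The first conjunct makes the two worlds agree on $<$. A smaller here world is then a proper subset of the domain that contains $x$ whenever it contains all predecessors of $x$. Such a subset exists iff $<$ is not a well-order. So the reducts of $EM(\alpha)$ are the well-ordered models of $\theta$.

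Now take a private function symbol $f$, and let

$$\beta=\neg\Big(\exists x\,f(x)<x\ \wedge\ \forall x\big(f(x)<x\to f(f(x))<f(x)\big)\Big).$$

Some $f$ refutes $\beta$ on a linear order iff that order has an infinite descending sequence. Thus $\alpha\mathrel{|\!\sim}_e\beta$ for both $e$.

**Proposition 2** *This pair has an equilibrium interpolant. But no sentence $\chi$, even of the infinitary logic $L_{\infty\omega}$, satisfies $EM(\alpha)|_V\subseteq\mathrm{Mod}(\chi)\subseteq S(\beta)$. In particular (1) has no solution.*

*Proof.* The first claim follows from Corollary 1. For the second, $\chi\wedge\theta$ would define the well-orders with no greatest element. But if all models of an $L_{\infty\omega}$-sentence are well-orders, their order types are bounded (López-Escobar, 1966). A solution of (1), read classically, would be such a $\chi$. □

In this example a short interpolant can be given by hand:

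$$\neg\neg\theta\ \wedge\ \forall x\forall y\,\Big(\neg\neg(y<x)\wedge\forall z\big(\neg\neg(z<y)\to z<y\big)\ \to\ y<x\Big).$$

Its second conjunct says that whenever an atom $y<x$ lies in $T\setminus H$, so does some atom $z<y$. A suitable $H\subsetneq T$ therefore exists iff there is an infinite descending sequence. The here world has taken over the role of $f$.

## 6. Interpolation in Answer Set Semantics

The *answer sets* of a sentence are its Herbrand equilibrium models. Over an infinite Herbrand universe no axiom of infinity is needed. A binary function symbol, such as a list constructor, also gives a second source of writable classes.

**Corollary 2** *Let $\alpha$ and $\beta$ have the same constants and function symbols, with an infinite Herbrand universe, and let $V$ be their common language. Suppose that all answer sets of $\alpha$ satisfy $\theta$, where either*

*(a) $\theta=\forall\mathbf x(p(\mathbf x)\vee\bar p(\mathbf x))$ for predicates $p,\bar p\in V$ of the same arity, at least two; or*

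*(b) $\theta=\forall x\,\mathit{dom}(x)$ with $\mathit{dom}\in V$, and $V$ contains a binary function symbol $f$.*

*If $\beta$ holds in every here-and-there expansion of every answer set of $\alpha$, then there is a sentence $\gamma$ with language $V$ such that:*

- *the reduct of every answer set of $\alpha$ is an answer set of $\gamma$;*
- *$\beta$ holds in every here-and-there expansion of every answer set of $\gamma$.*

*Proof.* By (5), applied with $e=ow$, it suffices that the Herbrand models of $\theta$ form a writable class. In case (a) they are 1-linked.

In case (b), $f$ is injective. Put

$$t(z,\mathbf x)=f(z,f(x_1,\dots f(x_{k-1},x_k)\dots)),\qquad\delta_k=\mathit{dom}^h(t(z,\mathbf x)).$$

Given $R$, fix an element $d$ and let $H=\{\mathit{dom}(t(d,\mathbf a)):\mathbf a\in R\}$. Then $\delta_k(\mathbf x;d)$ defines $R$. Also $H\ne T$, since $H$ omits the atoms $\mathit{dom}(t(d',\mathbf a))$ with $d'\ne d$. □

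No safety or tightness condition is imposed on $\alpha$.

## 7. A Dichotomy for Universal Constraints

How far can linkedness be relaxed? We answer this for the classes described by integrity constraints on the shared predicates, that is, by universal sentences. In this section $V$ contains only predicates, of arity at most $\rho\geq1$.

**Definition 6** *A class $\mathcal K$ of $V$-structures admits interpolation for $e$ if the following holds. Whenever $\mathcal L(\alpha)\cap\mathcal L(\beta)=V$ and $EM(\alpha)|_V\cap\mathcal K\subseteq S^e_V(\beta)$, there is $\gamma$ with language $V$ such that*

$$EM(\alpha)|_V\cap\mathcal K\ \subseteq\ EM(\gamma)\cap\mathcal K\ \subseteq\ S^e_V(\beta).$$

Disjoint sets $X,Y\subseteq D\setminus F$ are *joined over $F$* if some true atom has all its arguments in $F\cup X\cup Y$, at least one in $X$ and at least one in $Y$.

**Definition 7** *Let $r\ge1$. A structure is $r$-dense if, for some $F$ with $|F|\le r$, any two disjoint $r$-element subsets of $D\setminus F$ are joined over $F$. It is $r$-trivial if, for some $F$ with $|F|\le r$, every permutation of $D$ that fixes $F$ pointwise is an automorphism.*

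Both properties are first-order; for triviality it suffices to test transpositions. Both persist when $r$ is increased. Substructures of $r$-trivial structures are $r$-trivial.

**Theorem 4** *Let $\mathcal K$ be the class of infinite models of a universal $V$-sentence $\theta$. For either $e$, the following are equivalent.*

*(a) $\mathcal K$ admits interpolation for $e$.*

*(b) For some $r$, every member of $\mathcal K$ is $r$-linked or $r$-trivial.*

*(c) For some $r$, every member of $\mathcal K$ is $r$-dense or $r$-trivial.*

Thus interpolation holds over infinite linear orders and over infinite tournaments. It fails over infinite partial orders, over infinite equivalence relations, and over infinite sets with one unary predicate.

### 7.1 Sufficiency

The following lemma gives (c) ⇒ (b).

**Lemma 5** *An infinite $r$-dense structure is $(2r+1)$-linked.*

*Proof.* Let $F$ witness density. Call a finite set $C\subseteq D\setminus F$ *closed* if there is a small $Z\supseteq F\cup C$ such that $C$ and $D\setminus Z$ are not joined over $F$. The empty set is closed. By density, a closed set has fewer than $r$ elements. Choose a maximal closed $C$, with witness $Z_0$, and put $F'=F\cup C$.

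Let $x\notin F'$ and let $Z\supseteq Z_0\cup\{x\}$ be small. Since $C\cup\{x\}$ is not closed, some true atom joins it to $D\setminus Z$ over $F$. This atom contains $x$, for otherwise it would join $C$ to $D\setminus Z_0$. So there is a true atom that contains $x$ and an element outside $Z$, and all of whose arguments lie in $F'\cup\{x\}\cup(D\setminus Z)$.

Now let $x,y\notin F'$ be distinct, and let $Z$ be small. We may assume $Z\supseteq Z_0\cup\{x,y\}$. Apply the last observation $r$ times to $x$ and $r$ times to $y$, each time avoiding also the elements already obtained. We get atoms $a_1,\dots,a_r$ containing $x$ and atoms $b_1,\dots,b_r$ containing $y$. They have arguments $u_1,\dots,u_r$ and $v_1,\dots,v_r$ respectively, all distinct and outside $Z$.

By density, some atom $c$ joins $\{u_1,\dots,u_r\}$ and $\{v_1,\dots,v_r\}$ over $F$. Say it contains $u_i$ and $v_j$. Then $a_i,c,b_j$ is a link relative to $F'$ with no inner element in $Z$. □

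*Proof of (b) ⇒ (a).* Let $\mathcal M$ be infinite and $r$-trivial, with witness $F$. Let $\Delta(\mathbf z,\mathbf y)$ be the complete quantifier-free description of $F$ together with $\rho$ distinct further elements. Then $\mathcal M$ satisfies

$$\tau_{\mathcal M}=\exists\mathbf z\,\forall\mathbf y\,\big(\text{the }y_i\text{ are distinct and lie outside }\mathbf z\ \to\ \Delta(\mathbf z,\mathbf y)\big).$$

For fixed $r$ there are only finitely many such sentences. Two infinite models of $\tau_{\mathcal M}$ of the same cardinality are isomorphic, by any bijection that matches the witnesses for $\mathbf z$.

If $\tau_{\mathcal M}\wedge\psi_\beta$ has an infinite model, it has one in every infinite cardinality. Hence either all infinite models of $\tau_{\mathcal M}$ lie in $S(\beta)$, or none does. Let $\tau$ be the disjunction of all the sentences $\tau_{\mathcal M}$. Let $\chi$ be the disjunction of those whose infinite models lie in $S(\beta)$.

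Take $\varphi_\beta$ for the class of $r$-linked structures, and put $\gamma=\Gamma(\chi\vee\neg\tau,\varphi_\beta)$. A member of $\mathcal K\cap S(\beta)$ satisfies $\chi\vee\neg\tau$, so it lies in $EM(\gamma)$ by (5). Conversely, a member of $\mathcal K\cap EM(\gamma)$ either satisfies $\chi$, or falsifies $\tau$ and is therefore $r$-linked. In both cases it lies in $S(\beta)$. So $EM(\gamma)\cap\mathcal K=S(\beta)\cap\mathcal K$, which gives (a). □

### 7.2 Necessity

We find a family of models on which being in equilibrium is always decidable, while membership in $S(\beta)$ need not be.

**Lemma 6** *If (c) fails, there are $\mathcal M_0,\mathcal M_1,\ldots\in\mathcal K$ and a computable sequence of $V$-sentences $\sigma_0,\sigma_1,\dots$ such that:*

*(A) $\mathcal M_m\models\sigma_n$ iff $m=n$;*

*(B) for every $\gamma$ with language $V$, the set $\{n:\mathcal M_n\in EM(\gamma)\}$ is decidable.*

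*Proof.* We begin with a remark on (B). By (3), a structure $\mathcal A$ lies in $EM(\gamma)$ iff some expansion $(\mathcal A,H)$ satisfies "$H=T$ and $\gamma^V$" and none satisfies "$H\ne T$ and $\gamma^V$". Let $q\ge1$ bound the quantifier ranks of these two sentences. Define the *profile* of $\mathcal A$ as the set of rank-$q$ types of the expansions $(\mathcal A,H)$ with $H\subseteq T$. There are finitely many profiles, and the profile determines whether $\mathcal A\in EM(\gamma)$. The profile of a finite structure is computable.

By compactness, some $\mathcal M\in\mathcal K$ is neither $r$-dense nor $r$-trivial for any $r$. Let $D$ be its domain. We claim that $\mathcal M$ is a substructure of a model $\mathcal N$ of $\theta$ whose domain is a disjoint union $D\cup X\cup Y$, with $X=\{x_0,x_1,\dots\}$ and $Y=\{y_0,y_1,\dots\}$, such that:

- no true atom has arguments in both $X$ and $Y$;
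- each of the two sequences is order-indiscernible over $D$ for atomic formulas.

Indeed, for each finite $F\subseteq D$ there are arbitrarily large disjoint subsets of $D\setminus F$ that are not joined over $F$. Ramsey's theorem yields arbitrarily long indiscernible sequences over $F$ inside them. So these requirements, together with $\theta$ and the diagram of $\mathcal M$, are finitely satisfiable in $\mathcal M$. Apply compactness and pass to the substructure of named elements, using that $\theta$ is universal. Every infinite substructure of $\mathcal N$ belongs to $\mathcal K$.

*Case 1: some true atom of $\mathcal N$ has two distinct arguments in $Y$.* Let $F$ be the set of its arguments in $D$, and let $\mathcal B$ be the substructure on $F\cup Y$. By indiscernibility, any two elements of $Y$ occur together in a true atom of $\mathcal B$.

Put $s_n=(n+1)(|F|+1)$. Let $\mathcal A_n$ be the substructure on $F\cup\{x_i:i<s_n\}$, and let $\mathcal M_n$ be the substructure on the union of the domains of $\mathcal A_n$ and $\mathcal B$.

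Let $\lambda_j$ say that there are two disjoint $j$-element sets such that no true atom has an argument in each. Then $\mathcal M_n\models\lambda_{s_n}$, as witnessed by subsets of $X$ and $Y$. But $\mathcal M_n\not\models\lambda_{s_{n+1}}$, because every set of $s_{n+1}$ elements meets $Y$. Since $\lambda_{j+1}$ implies $\lambda_j$, the sentences $\sigma_n=\lambda_{s_n}\wedge\neg\lambda_{s_{n+1}}$ satisfy (A).

For (B), name the elements of $F$ by constants. Every true atom of $\mathcal M_n$ lies in $\mathcal A_n$ or in $\mathcal B$. So a set $H$ is a pair of sets of atoms, one for each part, that agree on $F$. The rank-$q$ types of the two expanded parts determine that of $(\mathcal M_n,H)$, by playing the Ehrenfeucht–Fraïssé game separately on each part.

As $\mathcal B$ is fixed, membership of $\mathcal M_n$ in $EM(\gamma)$ is thus a function of the profile of $\mathcal A_n$ with $F$ named. This function has a finite domain, so it is computable. By indiscernibility, the finite structure $\mathcal A_n$ is computable from $n$. This proves (B).

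*Case 2: no true atom of $\mathcal N$ has two distinct arguments in $Y$.* A *template* is a finite structure with a distinguished element $y$. Its *blow-up* replaces $y$ by countably infinitely many copies. Each true atom containing $y$ is repeated for each copy, and no true atom contains two different copies. Finite blow-ups are defined in the same way. Every blow-up is $r$-trivial for some $r$.

For each finite $F\subseteq D$, the substructure of $\mathcal N$ on $F\cup Y$ is a blow-up satisfying $\theta$. These substructures have infinitely many isomorphism types. Otherwise they would all be $r$-trivial for one $r$, and so would all finite substructures of $\mathcal M$. Since $\mathcal M$ embeds in an ultraproduct of its finite substructures, it would be $r$-trivial too.

A sentence of quantifier rank $j\geq1$ holds in a blow-up iff it holds in the finite blow-up with $j$ copies. So truth in a blow-up is decidable from its template. Also, the sentence $\tau_{\mathcal A}$ of a blow-up $\mathcal A$ is computable from its template, and it characterises $\mathcal A$ among countably infinite structures. We can therefore compute templates for pairwise non-isomorphic blow-ups $\mathcal M_0,\mathcal M_1,\dots$ satisfying $\theta$. The sentences $\sigma_n=\tau_{\mathcal M_n}$ satisfy (A).

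For (B), a set $H$ in $\mathcal M_n$ is given by its atoms that contain no copy of $y$, together with a colouring of the copies. The colour of a copy records which of the atoms containing it belong to $H$. The number $c$ of possible colours is finite and computable from the template.

The rank-$q$ type of $(\mathcal M_n,H)$ depends only on the atoms without copies and on the sizes of the colour classes, counted up to $q$. The same patterns of sizes occur with $qc$ copies as with infinitely many: in both cases they are the patterns in which some class reaches $q$. So $\mathcal M_n$ has the same profile as its finite blow-up with $qc$ copies. This proves (B). □

The next lemma is a form of the saturation technique of Eiter and Gottlob (1995).

**Lemma 7** *Let $\psi$ be a sentence in $V$ and further predicates $Q_1,\dots,Q_n$. There is a sentence $\alpha$, in $V$ and fresh predicates, such that $EM(\alpha)|_V$ consists of the $V$-structures with no expansion satisfying $\psi$.*

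*Proof.* Take fresh copies $P_i$ of the $Q_i$ and a fresh propositional symbol $w$. Apply Lemma 2 in the enlarged language, and put

$$\alpha=\Gamma\Big(w\wedge\bigwedge_i\forall\mathbf x\,P_i(\mathbf x),\ \ \neg w^h\wedge\psi[P_1^h/Q_1,\dots,P_n^h/Q_n]\Big).$$

Each $V$-structure has exactly one expansion satisfying the first argument. In it, the $P_i^h$ range over all relations as $H$ ranges over the subsets of $T$ that omit $w$. □

We use the following theorem of Craig and Vaught (1958), which strengthens one of Kleene (1952). *If a recursively enumerable theory in a finite relational language has only infinite models, then its models are exactly the reducts of the models of a single sentence with additional predicates.*

*Proof of (a) ⇒ (c).* Suppose that (c) fails, and take $\mathcal M_n$ and $\sigma_n$ from Lemma 6. Let $W\subseteq\mathbb N$ be recursively enumerable and undecidable. Let $\Sigma$ consist of the axioms of infinity and the sentences $\neg\sigma_n$ for $n\in W$. Take $\psi$ from the Craig–Vaught theorem for $\Sigma$, and $\alpha$ from Lemma 7.

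Obtain $\beta$ from $\neg\psi$ by replacing each $Q_i(\mathbf t)$ by $f_i(\mathbf t)=f_i'(\mathbf t)$, with new function symbols. For $e=ow$ one may simply keep $\beta=\neg\psi$. Add valid conjuncts so that all of $V$ occurs in $\beta$.

The models of $\psi$ are infinite, and on an infinite domain such equations define arbitrary relations. So $S^e_V(\beta)$ and $EM(\alpha)|_V$ are both the class of structures that are not models of $\Sigma$. A sentence $\gamma$ as in Definition 6 would therefore satisfy

$$\mathcal M_n\in EM(\gamma)\quad\Leftrightarrow\quad\mathcal M_n\not\models\Sigma\quad\Leftrightarrow\quad n\in W,$$

the second step by (A). This contradicts (B). □

### 7.3 Finite Domains

Suppose that the class of *finite* linear orders admitted open world interpolation. Given a relational sentence $\psi$ not containing $<$, take $\alpha$ from Lemma 7. Let $\beta=\neg\psi$, with a valid conjunct mentioning $<$, and let $\gamma$ be an interpolant.

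Then $\psi$ has a model of size $n$ iff the order of size $n$ is not in $EM(\gamma)$. By (3), the latter condition says that a fixed sentence in $<$ and $<^h$ has a model of size $n$. So every spectrum would be the spectrum of a sentence with two binary predicates. Whether binary predicates suffice for all spectra is a question going back to Fagin (1975), listed as open by Durand, Jones, Makowsky and More (2012). We do not settle the finite case.

## 8. Literature and Related Work

Amir (2002) studied interpolation for circumscription, default logic and logic programs. For equilibrium logic the closest work is that of Gabbay et al. (2011). From it we take the two entailment relations, the forms (1) and (2), and the argument of Lemma 4. Gabbay and Schlechta (2010) compare forms of interpolation in the propositional case. The survey of Jung, Koopmann and Knorr (2025) reports the first-order theorem for coherent, function-free, safe programs and points to definability as the obstacle to going further. Heuer and Wernhard (2024) and Wernhard (2026a, 2026b) construct Craig, Lyndon and uniform interpolants for the *monotonic* logic of here-and-there. Section 5 shows that monotonic interpolants cannot cover the cases treated here.

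Lemma 2 is a first-order relative of the propositional expressiveness results of Cabalar and Ferraris (2007). Zhang and Zhang (2017) use pairing functions on infinite domains to compare logic programs with fragments of second-order logic. Their translations introduce auxiliary symbols, which an interpolant may not do.

Quantification over sets of true atoms is characteristic of guarded second-order logic (Grädel, Hirsch, & Otto, 2002; Blumensath, 2010). Coding relations by subdivided graphs is a familiar idea in that area. So is the contrast, in the work of Baldwin and Shelah (1985), between structures that code pairs and structures that decompose. Elberfeld, Grohe and Tantau (2012) prove dichotomies for the expressive power of monadic and guarded second-order logic on classes of finite graphs. Theorem 3 has particular demands to meet: only one set of atoms is available, the decoding must be first-order, and every element must receive an address, in any infinite cardinality. We are not aware of an earlier statement of Theorem 3 or Theorem 4, or of an earlier use of such coding to obtain non-monotonic interpolants.

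## 9. Conclusions

The definability hypothesis in the interpolation theorem for quantified equilibrium logic can be confined to the models that falsify a shared sentence whose models are all $r$-linked. On the remaining models, the minimality test of the interpolant can range over all interpretations of the private vocabulary of the conclusion. This yields finite interpolants for both open and closed world entailment, in some cases where infinitary monotonic logic has none. For the infinite models of a universal relational sentence, the method reaches every class that admits equilibrium interpolation, once the trivial structures are handled by first-order means. We leave open the corresponding classification for arbitrary first-order constraints, and the case of finite ordered domains.
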